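# Predicting Performative Events with Few Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster whose predictions affect outcomes can learn only by publishing a predictor and observing the response. Perdomo (2025) proved that such a forecaster can be multicalibrated at the statistical rate of supervised learning, using a procedure that publishes a new predictor after every observation. We show that exponentially fewer deployments suffice, and we determine the full trade-off up to logarithmic factors. For $N$ tests that are $L$-Lipschitz in the forecast, and an arbitrary response of outcomes to forecasts, error $\varepsilon$ is achievable with $K$ deployments and $\widetilde O\big((L/\varepsilon)^{1/K}\varepsilon^{-2}\log N\big)$ samples. We prove a matching lower bound. Consequently, $\Theta\big(\log(L/\varepsilon)/\log\log(L/\varepsilon)\big)$ deployments are necessary and sufficient to reach the supervised rate up to logarithmic factors, however large the class of tests.

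## 1 Introduction

A risk score in a hospital or a school changes what happens to the person being scored. Whether such a score can also be correct is an old question (Morgenstern, 1928; Grunberg and Modigliani, 1954; Simon, 1954). Perdomo (2025) gave an algorithmic answer. If one runs an online calibration algorithm against the population and mixes its iterates, the resulting predictor is valid on the data it induces.

That procedure replaces the predictor after each individual, and it must see one person's outcome before scoring the next. When the outcome is graduation or five-year survival, an institution may have many observations but very few chances to revise its model. This leads to the question studied here.

> *How often must a forecaster revise its model to learn valid predictions from as little data as supervised learning requires?*

The answer is slightly less than logarithmic in the inverse accuracy, and it does not grow with the number of tests. We also determine the price in data of every smaller number of revisions.

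### 1.1 Overview of Technical Results

We use Perdomo's outcome performative model. Deploying a randomized predictor $f$ generates samples $(x,p,y)\sim\mathcal D(f)$, where $x\sim\mathcal D_x$, $p\sim f(x)$ and $y\sim\mathcal D_y(x,p)$. Forecasts and outcomes lie in $[0,1]$. The distributions are unknown.

**Definition 1.1.** The *performative multicalibration error* of $f$ for a class $\mathcal C$ of tests $c:\mathcal X\times[0,1]\to[-1,1]$ is
$$\operatorname{err}(f)=\max_{c\in\mathcal C}\Big|\mathbb E_{(x,p,y)\sim\mathcal D(f)}\,c(x,p)(y-p)\Big|.$$

Let $|\mathcal C|\le N$. The main theorem of Perdomo (2025, Theorem 3.4) converts a deterministic online multicalibration algorithm into a predictor with error at most
$$\frac{\mathrm{Regret}(n)}{n}+4\sqrt{\frac{\log(N/\delta)}{n}}$$
with probability $1-\delta$. It uses $n$ samples and $n$ deployments. With the best online algorithms for tests continuous in $p$, both costs are $O(\varepsilon^{-2}\log N)$. Our first result separates them.

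**Theorem (Informal).** *Suppose the tests are $L$-Lipschitz in $p$. For every $K$ and every distribution map, a learner with $K$ deployments can reach error $\varepsilon$ from*
$$\widetilde O\left(\Big(\frac L\varepsilon\Big)^{1/K}\frac{\log N}{\varepsilon^2}\right)$$
*samples. The same holds for arbitrary tests if the mean outcome is $L$-Lipschitz in $p$.*

Here $\widetilde O$ hides powers of $\log(L/\varepsilon)$ only. For constant $L$ and constant confidence, the bounds compare as follows.

| Method | Deployments | Samples, up to powers of $\log(1/\varepsilon)$ |
|---|---|---|
| Perdomo (2025) | $\varepsilon^{-2}\log N$ | $\varepsilon^{-2}\log N$ |
| Uniform exploration | $1$ | $\varepsilon^{-3}\log N$ |
| This paper | $K$ | $\varepsilon^{-2-1/K}\log N$ |
| This paper | $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ | $\varepsilon^{-2}\log N$ |

Our second result shows that this trade-off is optimal.

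**Theorem (Informal).** *Once $\log N$ exceeds a fixed power of $\log(L/\varepsilon)$, every learner with $K\le\log_2(L/\varepsilon)$ deployments needs $\widetilde\Omega\big((L/\varepsilon)^{1/K}\varepsilon^{-2}\log N\big)$ samples in the worst case.*

The upper bound has two costs besides its logarithmic factors. It needs a Lipschitz constant where Perdomo's instantiations need only continuity, and the lower bound shows that this dependence is unavoidable. It also calls an online learner for a nonlinear transform of the tests. The reduction is efficient, but our general implementation of that learner takes time $N^{\operatorname{poly}(K/\varepsilon)}$. The improvement is therefore in deployments, and we claim none in running time.

### 1.2 Related Work

**Performative Prediction.** The framework is due to Perdomo et al. (2020), and Mendler-Dünner et al. (2020) distinguished samples from deployments. Farina and Perdomo (2026a) extended the online-to-batch approach to performative stability under general distribution maps, again with one deployment per sample. The closest work on deployments is Farina and Perdomo (2026c). They find stable mixtures of $d$-dimensional models with $\widetilde O(d\log(1/\varepsilon))$ deployments and $\widetilde O(d/\varepsilon^2)$ samples, and they ask about trade-offs between the two costs. In their model the data can depend on the entire parameter vector, and linear dependence on $d$ is necessary at high accuracy. We settle the corresponding trade-off for multicalibration under outcome performativity, where the number of deployments is dimension-free. Kim and Perdomo (2023) learn from one batch of randomized decisions. Our case $K=1$ uses the same idea, and we do not regard that upper bound as new.

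**Multicalibration and Online Learning.** Definition 1.1 descends from Hébert-Johnson et al. (2018) and Dwork et al. (2021). Running a no-regret algorithm over tests is standard (Gupta et al., 2022; Noarov et al., 2023; Farina and Perdomo, 2026b). So are randomizing between adjacent forecasts (Foster, 1999) and cancelling payoffs with a stationary distribution (Blum and Mansour, 2007). We reuse logged data by the replay method of Li et al. (2011), and we derive concentration from regret as in Rakhlin and Sridharan (2017).

**Search with Limited Adaptivity.** The exponent $1/K$ is familiar from searching a sorted list in $K$ rounds. Noisy binary search (Karp and Kleinberg, 2007) and batched bandits (Perchet et al., 2016; Gao et al., 2019) are also related. In those problems a query can be repeated. Here every $x$ has its own search problem, and the same $x$ may never appear twice.

## 2 Preliminaries

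**The Distribution Map.** All functions are assumed measurable. Define the mean residual $r(x,p)=\mathbb E[y\mid x,p]-p\in[-1,1]$. Since outcomes lie in $[0,1]$,
$$r(x,0)\ge0\ge r(x,1).\tag{1}$$
Let $\mathcal G$ be the convex hull of $\pm\mathcal C=\mathcal C\cup-\mathcal C$. Then
$$\operatorname{err}(f)=\sup_{g\in\mathcal G}\ \mathbb E_{x,\,p\sim f(x)}\,g(x,p)r(x,p).$$
For $L\ge1$, we call the problem *$L$-regular* if every test is $L$-Lipschitz in $p$, or if $r$ is $L$-Lipschitz in $p$.

**Deployments.** In one deployment, the learner fixes a randomized predictor $q$ based on earlier data and receives a batch of i.i.d. samples from $\mathcal D(q)$. After $K$ deployments it outputs $f$. The learner may record the coin tosses of $q$. These give no extra information, since they can be resampled from their conditional law given $(x,p)$.

**Exponential Weights.** Suppose there are $E$ experts whose gains, in each round, lie in an interval of length $\rho$. The exponentially weighted average has regret at most $\rho\sqrt{(T/2)\log E}$ over $T$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

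We write $s_+=\max(s,0)$. Constants in $O(\cdot)$ are absolute.

## 3 Algorithmic Results

**Technical Overview.** By (1), each $r(x,\cdot)$ changes sign on $[0,1]$. If we could evaluate $r$, we would maintain an interval $[a,b]$ with $r(x,a)\ge0\ge r(x,b)$ and shrink it by a factor $m$ in each deployment. We cannot learn these signs for individual $x$, and an interval with the right signs on average need not contain a subinterval with the right signs.

Two devices resolve this. First, we require the sign conditions only on average against certain nonnegative tests. Second, we let the search stop and commit to an endpoint. With this option, the guarantee for the subintervals follows from the guarantee for the parent interval *against the same family of tests*. The complexity of the tests therefore does not grow with the depth of the search.

**Definition 3.1 (Interval Predictor).** An interval predictor $F$ maps each $x$ to a distribution over intervals $[a,b]\subseteq[0,1]$. An interval is *active* if $a<b$. Otherwise it is a *point*, which we identify with a forecast.

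Define $\varphi(s,s')=s_+^2/(s_++s'_+)$, with $0/0=0$. On the positive quadrant, its partial derivatives lie in $[0,1]$ and $[-1,0]$ respectively. Hence $\varphi$ is $1$-Lipschitz in each argument. It maps $[-1,1]^2$ into $[0,1]$.

**Definition 3.2 (Rectified Tests).** Let $\mathcal Z$ be the set of triples $(x,I,e)$ with $I$ active and $e\in\{-1,+1\}$. For $g\in\mathcal G$, define $u_g:\mathcal Z\to[0,1]$ by
$$u_g(x,[a,b],+1)=\varphi\big(g(x,b),-g(x,a)\big),\qquad u_g(x,[a,b],-1)=\varphi\big(-g(x,a),g(x,b)\big).$$
An *online learner for the rectified tests* is a deterministic algorithm $\mathcal A$ that, at step $t$, outputs $u_t:\mathcal Z\to[0,1]$ and then observes $(z_t,\xi_t)\in\mathcal Z\times[-1,1]$. On every sequence it satisfies
$$\sup_{g\in\mathcal G}\sum_{t=1}^T\xi_t\big(u_g(z_t)-u_t(z_t)\big)\le\mathrm{Regret}_{\mathcal A}(T).$$

**Definition 3.3 (Splitting Rule).** Fix $m\ge1$, $g\in\mathcal G$ and $u:\mathcal Z\to[0,1]$. The randomized rule $\mathrm{Split}_{g,u}(x,I)$ returns $I$ if $I$ is a point. For active $I=[a,b]$, let $p_i=a+i(b-a)/m$ and
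$$I_0=\{a\},\qquad I_i=[p_{i-1},p_i]\ \ (1\le i\le m),\qquad I_{m+1}=\{b\}.$$
Put $s=g(x,b)_+$ and $s'=(-g(x,a))_+$.

1. If $s+s'>0$, return the point $b$ with probability $s/(s+s')$, and the point $a$ otherwise.
2. If $s+s'=0$ and this is not the last deployment, set $\beta_0=g(x,a)$ and $\alpha_{m+1}=-g(x,b)$. For $1\le i\le m$, set $\alpha_i=u(x,I_i,-1)$ and $\beta_i=u(x,I_i,+1)$. Return $I_i$ with probability $\pi_i$, where $\pi$ is a probability vector satisfying
$$\pi_i\beta_i=\pi_{i+1}\alpha_{i+1}\qquad(0\le i\le m).\tag{2}$$
3. If $s+s'=0$ and this is the last deployment, take the first $i\ge1$ with $g(x,p_i)\le0$. Randomize between the points $p_{i-1}$ and $p_i$ so that $g(x,p)$ has mean zero.

Lemma 4.2 shows that these choices exist.

**Definition 3.4 (Conversion with $K$ Deployments).** Let $F_0(x)=[0,1]$. For $k=1,\dots,K$, do the following.

1. *Deploy.* Given $x$, draw $I=[a,b]\sim F_{k-1}(x)$ and an independent uniform index $i\in\{0,\dots,m\}$. Predict $p=a+i(b-a)/m$. Collect $2(m+1)T$ records $(x,I,i,p,y)$.
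2. *Replay.* Start a fresh copy of $\mathcal A$, with outputs $u_t$, and of exponential weights over $\pm\mathcal C$, with outputs $g_t\in\mathcal G$. Set $t=1$ and process the records in order until $T$ have been accepted.
   - Draw $I'\sim\mathrm{Split}_{g_t,u_t}(x,I)$ and a uniform sign $e$. Let $i'$ be the grid index of the right endpoint of $I'$ if $e=+1$, and of its left endpoint otherwise. If $I$ is a point, let $i'=0$.
   - If $i\ne i'$, discard the record.
   - If $i=i'$, accept it. When $I$ is active and $I'$ is a point, give each expert $c$ the gain $c(x,p)(y-p)$. When $I'$ is active, give $\mathcal A$ the pair $((x,I',e),\,e(y-p))$. A learner not updated by these rules receives zero gains. Increase $t$.
3. *Refine.* Define $F_k(x)$ by drawing $I\sim F_{k-1}(x)$ and a uniform $t\in\{1,\dots,T\}$, and returning $\mathrm{Split}_{g_t,u_t}(x,I)$.

Output $f=F_K$, which returns only points. If a batch runs out, output an arbitrary predictor.

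**Theorem 3.5.** *Let the problem be $L$-regular with $|\mathcal C|\le N$, and let $\mathcal A$ be an online learner for the rectified tests. Fix $\delta\in(0,1/2]$ and integers $K,m\ge1$ and $T\ge2\log(2N)$. Put $M=T/\log(2N)$. With probability at least $1-\delta$, the conversion outputs $f$ with*
$$\operatorname{err}(f)\le\frac{2K\,\mathrm{Regret}_{\mathcal A}(T)}T+O\left(K\sqrt{\frac{\log(2N)\log^3M+\log(K/\delta)}T}\right)+\frac L{2m^K}.$$

*Proof Sketch.* The accepted records are distributed as if the learner had interacted with the population one individual at a time. Section 4 defines a potential that is zero at $F_0$ and equals $\operatorname{err}(f)$ at $F_K$. Each deployment increases it only by regret and sampling error, apart from one final rounding term. The full proof is in Appendix B.1.

Apart from running $\mathcal A$ and evaluating its outputs, the conversion takes time polynomial in $N$ and the sample size.

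**Example Instantiations.** Appendix A gives a learner for every finite class, which yields an unconditional bound.

**Corollary 3.6.** *Let the problem be $L$-regular with $|\mathcal C|\le N$. Let $\varepsilon\le1/4$, $\delta\le1/2$ and $\ell=\lceil\log_2(L/\varepsilon)\rceil$. Each of the following suffices for $\operatorname{err}(f)\le\varepsilon$ with probability $1-\delta$.*

*a) Any number $K\ge1$ of deployments, with total sample size*
$$O\left(K^3\Big(\frac L\varepsilon\Big)^{1/K}\,\frac{\log(2N)\log^3(K/\varepsilon)+\log(K/\delta)}{\varepsilon^2}\right).$$

*b) $\lceil\ell/\log_2\ell\rceil$ deployments, with $O(\ell^7\varepsilon^{-2}\log(2N/\delta))$ samples.*

*Proof.* Proposition A.1 gives $\mathrm{Regret}_{\mathcal A}(T)=O\big(\sqrt{T\log(2N)\log^3M}\big)$. Take $m=\lceil(L/\varepsilon)^{1/K}\rceil$. The error is then at most
$$\frac\varepsilon2+O\left(K\sqrt{\frac{\log^3M}M+\frac{\log(K/\delta)}T}\right).$$
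This is at most $\varepsilon$ when $T$ is a large constant times $K^2\varepsilon^{-2}\big(\log(2N)\log^3(K/\varepsilon)+\log(K/\delta)\big)$. The sample size is $2K(m+1)T$, which proves (a). For (b), use $(L/\varepsilon)^{1/K}\le\ell$ and $K\le\ell$. ∎

## 4 Structural Results

We now extend multicalibration error to interval predictors and prove the identity behind the search. For an active interval $I=[a,b]$, let
$$\Psi_g(x,I)=u_g(x,I,+1)\,r(x,b)-u_g(x,I,-1)\,r(x,a).$$
This is nonpositive whenever $r(x,a)\ge0\ge r(x,b)$.

**Definition 4.1 (Potential).** With $x\sim\mathcal D_x$ and $I=[a,b]\sim F(x)$, let
$$P(F)=\sup_{g\in\mathcal G}\mathbb E\big[\mathbf 1\{a=b\}\,g(x,a)r(x,a)\big],\qquad A(F)=\sup_{g\in\mathcal G}\mathbb E\big[\mathbf 1\{a<b\}\,\Psi_g(x,I)\big].$$
The potential is $\Phi(F)=P(F)+A(F)$.

By (1), $\Phi(F_0)=0$. If $F$ returns only points, then $\Phi(F)=\operatorname{err}(F)$.

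Given $x$, $g$ and $u$, define the *payoff* of a point $p$ to be $g(x,p)r(x,p)$. Define the payoff of an active interval $I'=[a',b']$ to be $u(x,I',+1)r(x,b')-u(x,I',-1)r(x,a')$.

**Lemma 4.2.** *The splitting rule is well defined. For every active $I=[a,b]$, every $g$ and every $u$, the expected payoff of $\mathrm{Split}_{g,u}(x,I)$ equals $\Psi_g(x,I)$ in cases 1 and 2. In case 3, for an $L$-regular problem, it is at most $\Psi_g(x,I)+L(b-a)/(2m)$.*

*Proof.* We omit $x$ from the notation. In case 1 the expected payoff is
$$\frac{s\,g(b)r(b)+s'g(a)r(a)}{s+s'}=\frac{s^2r(b)-s'^2r(a)}{s+s'}=\Psi_g(I).$$
In the other two cases, $g(a)\ge0\ge g(b)$ and $\Psi_g(I)=0$.

In case 2, all the $\alpha_i$ and $\beta_i$ are nonnegative. Let $i_*$ be the largest index with $\alpha_{i_*}=0$, or $0$ if there is none. Set $\pi_i=0$ for $i<i_*$, set $\pi_{i_*}=1$, and set $\pi_{i+1}=\pi_i\beta_i/\alpha_{i+1}$ for $i\ge i_*$. Normalizing gives a solution of (2). The expected payoff is
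$$\sum_{i=0}^m r(p_i)\,(\pi_i\beta_i-\pi_{i+1}\alpha_{i+1})=0.$$

In case 3, $g(p_{i-1})\ge0\ge g(p_i)$. So some $\theta\in[0,1]$ satisfies $\theta g(p_{i-1})+(1-\theta)g(p_i)=0$. The expected payoff is then
$$\theta(1-\theta)\big(g(p_{i-1})-g(p_i)\big)\big(r(p_{i-1})-r(p_i)\big).$$
In absolute value, one difference is at most $L(b-a)/m$ and the other is at most $2$. Finally, $\theta(1-\theta)\le1/4$. ∎

The bound in the lemma does not depend on $u$. However complicated the function used to audit the subintervals, the parent interval is charged only for one rectified test.

The deployment bound also carries over to loss minimization.

**Corollary 4.3.** *Let outcomes be binary, let $\mathcal H$ be a finite class of functions $\mathcal X\to[0,1]$, and let the distribution map be arbitrary. With the resources of Corollary 3.6 for $L=1$ and $N=|\mathcal H|+1$, one finds with probability $1-\delta$ a predictor $f$ such that*
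$$\mathbb E_{\mathcal D(f)}\tfrac12(y-p)^2\le\min_{h\in\mathcal H}\mathbb E_{\mathcal D(f)}\tfrac12(y-h(x))^2+2\varepsilon.$$

*Proof.* Perdomo (2025, Theorem 4.2) shows that this inequality holds whenever $f$ has error at most $\varepsilon$ for the tests $p-1/2$ and $h(x)-1/2$, $h\in\mathcal H$. These tests are $1$-Lipschitz in $p$. ∎

## 5 Suboptimality of Learning with Too Few Deployments

We now show that the factor $(L/\varepsilon)^{1/K}$ is necessary, even when $L=1$ and computation is unlimited.

**Theorem 5.1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds. Let $\varepsilon\le\varepsilon_0$, $L\ge1$, $\ell=\lceil\log_2(L/\varepsilon)\rceil$, $1\le K\le\ell$ and $\log N\ge\ell^7$. There are a feature distribution and a class of at most $N$ tests, each $L$-Lipschitz in $p$, with this property. For every learner that uses $K$ deployments and at most*
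$$\frac1{\ell^{24}}\Big(\frac L\varepsilon\Big)^{1/K}\frac{\log N}{\varepsilon^2}$$
*samples, there is a map $\mathcal D_y$ with binary outcomes under which $\operatorname{err}(f)>\varepsilon$ with probability greater than $1/2$.*

We have not optimized the powers of $\ell$. The theorem shows that a sample size of $\ell^{O(1)}\varepsilon^{-2}\log N$ requires $K=\Omega(\ell/\log\ell)$, which matches Corollary 3.6(b).

**The Construction.** We hide a threshold that has independent structure at every scale. The residual is larger near the threshold, but finer scales have more unknown parameters. The two effects balance, so all scales are about equally hard to learn.

We take $\varepsilon_0$ small, so that $\ell$ exceeds any constant we need. Set
$$\eta=\frac{640\,\varepsilon}L,\qquad\sigma_j=\frac{2^{-j}}\ell,\qquad d_j=\max\big\{\ell^4,\lceil(\ell^3L\sigma_j)^{-2}\rceil\big\}\qquad(j\ge0).$$
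Let $J$ satisfy $\ell\eta\le\sigma_J<2\ell\eta$. Then $1\le J\le\ell$, $L\eta\le1/2$, $\eta\ge2^{-\ell}$ and $d_0\le\dots\le d_J\le4^\ell$.

Features $x$ are standard Gaussian in $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_J}$. The hidden parameter $w=(w_1,\dots,w_J)$ has independent blocks $w_j\sim\mathcal N(0,(\sigma_j^2/d_j)\,\mathrm{Id})$. We call this law the prior. Write
$$\zeta=\zeta_w(x,p)=\tfrac12+\langle w,x\rangle-p,\qquad\kappa(\zeta)=\min\{1,\eta/|\zeta|\}.$$
Outcomes are $y\sim\mathrm{Ber}(p+r_w(x,p))$, where
$$r_w(x,p)=\begin{cases}1/8&p<1/4,\\ \operatorname{sgn}(\zeta)\,\big(L\eta+\kappa(\zeta)\big)/16&1/4\le p\le3/4,\\ -1/8&p>3/4.\end{cases}$$

Call block $j$ *coarse* if $d_j=\ell^4$. Let $V$ be the set of vectors supported on the coarse blocks whose entries are multiples of $1/(\ell^7L)$ in $[-1,1]$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and let $x[i]$ denote a coordinate of $x$. The class $\mathcal C_0$ consists of the functions
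$$\pm\operatorname{clip}(x[i]/\ell)\quad\text{for all }i,\qquad\pm\operatorname{clip}\big(L\zeta_v(x,p)\big)\quad\text{for }v\in V.$$
They are $L$-Lipschitz in $p$, and $|\mathcal C_0|\le2\ell4^\ell+2(2\ell^7L+1)^{\ell^5}\le e^{\ell^7}$.

Call $w$ *typical* if $\|w_j\|_2\le2\sigma_j$ for all $j$. By the chi-squared tail bound, this fails with probability at most $\ell e^{-\ell^4/2}$. For typical $w$ we have $\|w_{>j}\|_2\le2\sigma_j$ for all $j\ge0$. Finally, define
$$\operatorname{hit}(f,w)=\Pr_{x,\,p\sim f(x)}\big[|\zeta_w(x,p)|\le\eta\big].$$

The first lemma says that a valid predictor must usually hit the threshold. The second says that a learner with few deployments rarely does. Both are proved in Appendix B.

**Lemma 5.2.** *For typical $w$, there is $g_w$ in the convex hull of $\mathcal C_0$ such that every $f$ satisfies*
$$\mathbb E_{x,\,p\sim f(x)}[g_wr_w]\ge10\varepsilon\,(1-\operatorname{hit}(f,w))-\varepsilon.$$

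**Lemma 5.3.** *Let $n_*=(L/\varepsilon)^{1/K}/(\ell^{15}\varepsilon^2)$, and draw $w$ from the prior. If a learner makes $K\le\ell$ deployments with at most $n_*$ samples each, its output satisfies $\mathbb E\operatorname{hit}(f,w)=O(1/\ell)$.*

*Proof of Theorem 5.1.* We take $R=\lfloor\ell^{-7}\log N\rfloor$ independent copies of the construction. Features are pairs $(i,x)$ with $i$ uniform in $\{1,\dots,R\}$, and copy $i$ has its own parameter $w^i$ drawn from the prior. The tests are all functions $((i,x),p)\mapsto c_i(x,p)$ with $c_1,\dots,c_R\in\mathcal C_0$. There are at most $N$ of them.

Let $h_i=\operatorname{hit}(f(i,\cdot),w^i)$ if $w^i$ is typical, and $h_i=1$ otherwise. Let $\bar h$ be the average of the $h_i$. The convex hull of a product is the product of the convex hulls. So $\mathcal G$ contains the function equal to $g_{w^i}$ on each typical copy and to zero on the others. Lemma 5.2 gives
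$$\operatorname{err}(f)\ge10\varepsilon(1-\bar h)-\varepsilon.$$
Hence $\operatorname{err}(f)\le\varepsilon$ requires $\bar h\ge4/5$.

The learner in the theorem takes at most $Rn_*/\ell$ samples. We turn it into a learner for one copy. Embed that copy at a uniform index, simulate the other copies, and abort if more than $n_*$ real samples are needed. The expected number needed is at most $n_*/\ell$, so the abort probability is at most $1/\ell$. Lemma 5.3 and the bound on atypical parameters now give $\mathbb E\bar h=O(1/\ell)$.

By Markov's inequality, the learner's success probability averaged over $w^1,\dots,w^R$ is $O(1/\ell)<1/2$. Some fixed choice of these parameters therefore proves the theorem. ∎

## 6 Discussion and Future Work

Performative multicalibration at nearly the supervised sample rate requires interaction, but very little of it. The number of deployments is governed by the resolution $\varepsilon/L$ at which forecasts must be placed. A larger class of tests only calls for larger batches.

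The main open question is computational. We do not know whether the optimal trade-off can be reached in time polynomial in both $N$ and $1/\varepsilon$ when $K\ge2$. By Theorem 3.5, an efficient online learner for the rectified tests with near-optimal regret would suffice. Our search also relies on the order of the real line, so vector-valued forecasts need a further idea.

## A The Chaining Algorithm

The learner below combines Maurey's sampling argument (Pisier, 1981) with a tree of experts (Cesa-Bianchi et al., 2017). A similar regret bound follows from the contraction results of Rakhlin et al. (2015). We give a direct proof because we also need the bound when the feedback is a signed measure. We write $\nu(u)=\int u\,d\nu$.

**Proposition A.1.** *Let $M=T/\log(2N)\ge2$. There is a deterministic algorithm that at each step outputs $u_t:\mathcal Z\to[0,1]$, then observes a signed measure $\nu_t$ on $\mathcal Z$ with $|\nu_t|(\mathcal Z)\le1$, and always satisfies*
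$$\sup_{g\in\mathcal G}\sum_{t=1}^T\nu_t(u_g-u_t)=O\Big(\sqrt{T\log(2N)\log^3M}\Big).$$

Taking $\nu_t$ to be the mass $\xi_t$ at $z_t$ gives a learner in the sense of Definition 3.2.

*Proof.* Let $j_*=\lceil\log_2M\rceil$, $\gamma_j=2\sqrt{2^{-j}\log M}$ and $\rho_j=5\gamma_j$.

*The algorithm.* Form a rooted tree whose nodes at depth $j\in\{1,\dots,j_*\}$ are the sequences $\tau$ of $2^j$ elements of $\pm\mathcal C$. The parent of $\tau$ is its first half, or the root if $j=1$. Let $g_\tau$ be the average of the entries of $\tau$. Set $v_{\mathrm{root}}=0$. Let $v_\tau(z)$ be the number closest to $u_{g_\tau}(z)$ among those within $\rho_j$ of $v_{\mathrm{parent}(\tau)}(z)$. All these values lie in $[0,1]$.

A leaf $\tau$ always outputs $v_\tau$. Each internal node runs exponential weights over its children and outputs the weighted average of their outputs. The root's output is $u_t$.

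*Regret against leaves.* A node $\tau$ at depth $j-1$ has at most $(2N)^{2^j}$ children. Their outputs are uniformly within $\sum_{i\ge j}\rho_i\le4\rho_j$ of $v_\tau$. Its regret against any child is therefore at most
$$8\rho_j\sqrt{(T/2)\,2^j\log(2N)}=O\Big(\sqrt{T\log(2N)\log M}\Big).$$
Summing along a path gives the claimed bound against every leaf, and hence against every mixture of leaves.

*Approximation.* Write $g\in\mathcal G$ as the mean of a distribution on $\pm\mathcal C$. Draw a leaf with i.i.d. entries from that distribution, and let $\tau_j$ be its ancestor at depth $j$. Fix $z=(x,[a,b],e)$. Apply Hoeffding's inequality at $(x,a)$ and at $(x,b)$. With probability at least $1-4j_*/M^2$,
$$|u_{g_{\tau_j}}(z)-u_g(z)|\le2\gamma_j\quad\text{for all }j.$$
We have $\rho_1\ge1$ and $2\gamma_j+2\gamma_{j-1}\le\rho_j$. On this event, induction therefore gives $v_{\tau_j}(z)=u_{g_{\tau_j}}(z)$ for all $j$. It follows that
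$$|\mathbb Ev_{\tau_{j_*}}(z)-u_g(z)|\le2\gamma_{j_*}+4j_*/M^2\quad\text{for every }z.$$
This adds $O(T\sqrt{\log M/M})=O(\sqrt{T\log(2N)\log M})$ to the regret. ∎

## B Deferred Proofs

### B.1 Proof of Theorem 3.5

We may assume $T\ge4\log(2K/\delta)$, since otherwise the claim follows from $\operatorname{err}(f)\le1$. Fix a deployment $k$ and condition on everything before it.

*Replay.* Extend the batch to an infinite i.i.d. stream. Given the earlier records and the current $(x,I,I',e)$, the index $i$ is uniform. So each record is accepted with probability $1/(m+1)$, independently of those variables. By the Chernoff bound, the first $2(m+1)T$ records contain $T$ acceptances except with probability $e^{-T/4}\le\delta/(2K)$.

Given the earlier accepted records, the $t$-th accepted record has the following law: $x\sim\mathcal D_x$, $I\sim F_{k-1}(x)$, $I'\sim\mathrm{Split}_{g_t,u_t}(x,I)$, $e$ is uniform, $p$ is the endpoint of $I'$ selected by $e$, and $y\sim\mathcal D_y(x,p)$. For this record, define
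$$X_t(g)=\mathbf 1\{I\text{ active},\ I'\text{ a point}\}\,g(x,p)(y-p),$$
$$Y_t(u)=\mathbf 1\{I'\text{ active}\}\,u(x,I',e)\,e\,(y-p).$$
Let $\bar X_t$ and $\bar Y_t$ be their conditional expectations given the earlier accepted records. By the definition of $F_k$,
$$P(F_k)\le P(F_{k-1})+\sup_g\frac1T\sum_t\bar X_t(g),\qquad A(F_k)=\sup_g\frac2T\sum_t\bar Y_t(u_g).\tag{3}$$

*One step.* The active intervals of $F_{k-1}$ have length $m^{1-k}$. Put $\lambda_k=0$ for $k<K$, and $\lambda_K=L/(2m^K)$. Since $g_t\in\mathcal G$, Lemma 4.2 gives
$$\bar X_t(g_t)+2\bar Y_t(u_t)\le\mathbb E_{x,I}\big[\mathbf 1\{I\text{ active}\}\Psi_{g_t}(x,I)\big]+\lambda_k\le A(F_{k-1})+\lambda_k.\tag{4}$$

*Concentration.* Let $\Gamma=\sqrt{T(\log(2N)\log^3M+\log(K/\delta))}$. Each of the following holds with probability at least $1-\delta/(6K)$:
$$\sup_g\sum_t(\bar X_t-X_t)(g)\le O(\Gamma),\tag{5}$$
$$\sup_g\sum_t(\bar Y_t-Y_t)(u_g)\le O(\Gamma),\tag{6}$$
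$$\sum_t\big[(X_t-\bar X_t)(g_t)+2(Y_t-\bar Y_t)(u_t)\big]\le O(\Gamma).\tag{7}$$
Inequality (7) is the Azuma–Hoeffding inequality. So is (5), after a union bound over $\pm\mathcal C$, because $X_t$ is linear in $g$.

For (6), run a separate copy of the algorithm of Proposition A.1 on the signed measures $(\bar Y_t-Y_t)/2$. This copy is used only in the analysis. Its output $u'_t$ depends only on the first $t-1$ accepted records. By its regret bound, the left side of (6) is at most $\sum_t(\bar Y_t-Y_t)(u'_t)+O(\Gamma)$. Azuma–Hoeffding bounds the last sum by $O(\Gamma)$.

*Conclusion.* Apply (3), (5) and (6), then the two regret bounds, and then (7) and (4):
$$\begin{aligned}
T\big(\Phi(F_k)-P(F_{k-1})\big)&\le\sup_g\sum_tX_t(g)+2\sup_g\sum_tY_t(u_g)+O(\Gamma)\\
&\le\sum_t\big[X_t(g_t)+2Y_t(u_t)\big]+2\,\mathrm{Regret}_{\mathcal A}(T)+O(\Gamma)\\
&\le T\big(A(F_{k-1})+\lambda_k\big)+2\,\mathrm{Regret}_{\mathcal A}(T)+O(\Gamma).
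\end{aligned}$$
Thus, with probability at least $1-\delta/K$, the batch does not run out and
$$\Phi(F_k)\le\Phi(F_{k-1})+\lambda_k+\frac{2\,\mathrm{Regret}_{\mathcal A}(T)+O(\Gamma)}T.$$
Sum over $k$, using $\Phi(F_0)=0$ and $\Phi(F_K)=\operatorname{err}(f)$. ∎

### B.2 Proof of Lemma 5.2

Obtain $v\in V$ by rounding the coarse coordinates of $w$ toward zero and setting all other coordinates to zero. There are at most $\ell^5$ coarse coordinates. Every other block has $d_j\le2(\ell^3L\sigma_j)^{-2}$, so $\|w_j\|_1\le2\sigma_j\sqrt{d_j}\le3/(\ell^3L)$. Hence $\|w-v\|_1\le4/(\ell^2L)$. Define
$$\omega(x)=L\ell\sum_i(w-v)[i]\operatorname{clip}(x[i]/\ell),\qquad g_w=\tfrac12\big(\operatorname{clip}(L\zeta_v)+\omega\big).$$
The coefficients of $\omega$ have absolute sum at most $4/\ell\le1/2$. So $|\omega|\le1/2$, and $g_w$ lies in the convex hull of $\mathcal C_0$.

Call $x$ *good* if $\|x\|_\infty\le\ell$ and $|\langle w,x\rangle|\le1/8$. Since $\|w\|_2\le2/\ell$, the probability that $x$ is not good is at most
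$$2\ell4^\ell e^{-\ell^2/2}+2e^{-\ell^2/512}\le2^{-\ell}\le\varepsilon.$$
For good $x$ we have $L\zeta_v=L\zeta-\omega$, where $\zeta=\zeta_w$. Thus $2g_w$ is the projection of $L\zeta$ onto $[\omega-1,\omega+1]$, an interval containing $[-1/2,1/2]$. So $g_w$ has the sign of $\zeta$, and
$$|g_w|\ge\tfrac12\min\{L|\zeta|,1/2\}.$$
For good $x$, the residual $r_w$ also has the sign of $\zeta$, so $g_wr_w\ge0$. If moreover $|\zeta|>\eta$, there are three cases.

- If $p\notin[1/4,3/4]$, then $|\zeta|\ge1/8$ and $g_wr_w\ge1/128\ge L\eta/64$.
- If $p\in[1/4,3/4]$ and $L|\zeta|\le1/2$, then $g_wr_w\ge(L|\zeta|/2)\cdot\eta/(16|\zeta|)=L\eta/32$.
- If $p\in[1/4,3/4]$ and $L|\zeta|>1/2$, then $g_wr_w\ge(1/4)(L\eta/16)=L\eta/64$.

Now $L\eta/64=10\varepsilon$, and $|g_wr_w|\le1/8$ everywhere. Therefore
$$g_wr_w\ge10\varepsilon\,\mathbf 1\{|\zeta|>\eta\}-\mathbf 1\{x\text{ is not good}\}$$
at every $(x,p)$. Take expectations. ∎

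### B.3 Proof of Lemma 5.3

We first show that one unlearned block makes the threshold hard to locate at all finer scales. Say that a distribution of $w$ is *diffuse at $j$* if the marginal of $w_j$ has density at most $e^{d_j/10}$ with respect to its prior.

**Lemma B.1.** *Let $w\sim\mu$, where $\mu$ is diffuse at some $j\in\{1,\dots,J\}$. Let $(x,p)$ be independent of $w$, with $x$ standard Gaussian. Put $\zeta=\zeta_w(x,p)$ and $\bar\kappa=\mathbb E[\kappa(\zeta)\mid x,p]$. For an absolute constant $c_0$:*

*a) $\Pr[|\zeta|\le s]\le30s/\sigma_j$ for every $s\ge\eta$.*

*b) $\mathbb E\bar\kappa\le c_0\ell\eta/\sigma_j$, and $\Pr[\bar\kappa>c_0\ell\eta/\sigma_j]\le16^{-\ell}$.*

*Proof.* Let $S(x)=\sup_{a\in\mathbb R}\mu\{w:|\langle w,x\rangle-a|\le\eta\}$. For independent $w^1,\dots,w^\ell\sim\mu$,
$$\mathbb ES^\ell\le\Pr\big[\,|\langle w^i-w^1,x\rangle|\le2\eta\text{ for }2\le i\le\ell\,\big].$$

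Under the prior, the squared distance of $w_j$ from a fixed subspace of dimension less than $\ell$ has law $(\sigma_j^2/d_j)\chi^2_q$ for some $q\ge d_j/2$. Markov's inequality applied to $e^{-4\chi_q^2}$ gives
$$\Pr[\chi_q^2\le d_j/16]\le e^{d_j/4}\,9^{-d_j/4}\le e^{-d_j/4}.$$
Under $\mu$, this distance is therefore at least $\sigma_j/4$ except with probability $e^{-d_j/8}$.

So, except with probability $\ell e^{-d_j/8}$, each $w^i_j$ is at distance at least $\sigma_j/4$ from the span of $w_j^1,\dots,w_j^{i-1}$. The same then holds for the full vectors. Fix such vectors. Given the preceding inner products, $\langle w^i,x\rangle$ is Gaussian with standard deviation at least $\sigma_j/4$. It falls in a given interval of length $4\eta$ with probability at most $7\eta/\sigma_j$. Using $\eta/\sigma_j\ge2^{-\ell}$ and $d_j\ge\ell^4$, we obtain
$$\mathbb ES^\ell\le(7\eta/\sigma_j)^{\ell-1}+\ell e^{-d_j/8}\le(14\eta/\sigma_j)^\ell+(\eta/\sigma_j)^\ell\le(15\eta/\sigma_j)^\ell.$$
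Hence $\mathbb ES\le15\eta/\sigma_j$ and $\Pr[S>240\eta/\sigma_j]\le16^{-\ell}$.

For (a), cover $[-s,s]$ by at most $2s/\eta$ intervals of length $2\eta$. For (b), cover the line by the intervals of length $2\eta$ centered at $2\eta i$, $i\in\mathbb Z$. On the $i$-th interval, $\kappa\le1/\max(1,|i|)$. Treating $|i|>2^\ell$ separately gives $\bar\kappa\le2\ell S+2^{-\ell}\le2\ell S+\eta$. Both claims in (b) follow. ∎

We now prove Lemma 5.3. Fix the learner's own random seed; the deployed predictors remain randomized. We may give the learner exactly $n=\lfloor n_*\rfloor$ samples in each deployment. Let $H_t$ be the history of the first $t$ samples, and write $\zeta_t=\zeta_w(x_t,p_t)$. Set
$$B=\lfloor(J-1)/K\rfloor,\qquad j_k=kB,\qquad t_j=n\cdot\max\{k\in\{0,\dots,K\}:j_k\le j\}.$$
The plan is to show that each deployment uncovers at most $B$ further blocks. Since $2^{J-1}>1/(4\ell^2\eta)$, we have $2^B\ge(L/\varepsilon)^{1/K}/\ell^3$. Thus
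$$n\le\frac{2^B}{\ell^{12}\varepsilon^2}.\tag{8}$$

**Step 1: A stopped process.** For a step $t$ in deployment $k$, define a reference residual $r_t^\circ$. If $p_t\notin[1/4,3/4]$, it equals $r_w(x_t,p_t)$, which does not depend on $w$. Otherwise,
$$r_t^\circ=\frac{L\eta}{16}\operatorname{sgn}(\zeta_t-z_t),\qquad\text{where }z_t=\langle w_{>j_k},(x_t)_{>j_k}\rangle.$$
It depends on $w$ only through $w_{\le j_k}$.

In the *stopped process*, $y_t\sim\mathrm{Ber}(p_t+\tilde r_t)$. Here $\tilde r_t=r_w(x_t,p_t)$ until an alarm has sounded, and $\tilde r_t=r_t^\circ$ afterwards. Define
$$\Lambda_t(w)=\prod_{s\le t}\frac{\mathrm{Ber}(p_s+\tilde r_s)(y_s)}{\mathrm{Ber}(p_s+r_s^\circ)(y_s)}.$$
Let $\Lambda_t^j$ be the integral of $\Lambda_t(w)$ over the prior of $w_{>j}$, with $w_{\le j}$ and $H_t$ held fixed. The alarm sounds after step $t$ if
$$|\log\Lambda_t^j|>d_j/25\quad\text{for some }j\in\{0,\dots,J\}\text{ with }t\le t_j.$$
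This defines the alarm and $\Lambda_t$ as functions of $(w,H_t)$, by recursion on $t$. The real and stopped processes can be coupled to agree unless the alarm sounds. Until the last sentence of the proof, all probabilities refer to the stopped process.

**Step 2: Posteriors stay diffuse.** For $p\in[1/4,3/4]$ we have $|r_w|\le3/32$ and $|r^\circ|\le1/32$. So each factor of $\Lambda_t$ lies in $[1/2,2]$. Once level $j$ crosses its threshold, the alarm is on for every $w$ that extends $w_{\le j}$, and $\Lambda^j$ never changes again. Consequently,
$$|\log\Lambda_t^j|\le d_j/25+1\quad\text{for all }t\le t_j.$$

The ratio $\Lambda_t(w)$ is the density of $H_t$ relative to the process that always uses $r^\circ$. For $t\le t_j$, that reference process depends only on $w_{\le j}$. By Bayes' rule, for $j<J$ the density of $w_{j+1}$ given $(w_{\le j},H_t)$, relative to its prior, is
$$\Lambda_t^{j+1}/\Lambda_t^j\le e^{2d_{j+1}/25+2}\le e^{d_{j+1}/10}.$$
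Here we used $t_j\le t_{j+1}$ and $d_j\le d_{j+1}$. We have shown:
$$\text{for }j<J\text{ and }t\le t_j,\text{ the law of }w\text{ given }(w_{\le j},H_t)\text{ is diffuse at }j+1.\tag{9}$$

**Step 3: Each sample carries little information.** Fix $j$ and a step $t\le t_j$, belonging to deployment $k$. Then $j_k\le j$. Put $\Delta=\sigma_{j_{k-1}+1}=2^{B-1}\sigma_{j_k}$, so that $\Delta\ge2^{B-1}\sigma_j$.

The deployed predictor is determined by $H_{(k-1)n}$. Given that history, $(x_t,p_t)$ is independent of $w$. Apply (9) at level $j_{k-1}$ and time $(k-1)n$, and then Lemma B.1:
$$\mathbb E\kappa(\zeta_t)=O(\ell\eta/\Delta),\qquad\Pr[|\zeta_t|\le\ell\sigma_{j_k}]=O(\ell2^{-B}).\tag{10}$$
Also $\Pr[|z_t|>\ell\sigma_{j_k}]\le\ell e^{-\ell^4/2}+2e^{-\ell^2/8}\le2^{-B}$. Therefore
$$\Pr[|\zeta_t|\le|z_t|]=O(\ell2^{-B}).\tag{11}$$

Let $\bar r_t$ and $\bar\kappa_t$ be the conditional expectations of $\tilde r_t$ and $\kappa(\zeta_t)$ given $(w_{\le j},H_{t-1},x_t,p_t)$. If $j<J$, then (9) at time $t-1$ and Lemma B.1(b) give $\bar\kappa_t=O(\ell\eta/\sigma_j)$ except with probability $16^{-\ell}$. If $j=J$, this bound always holds, since $\bar\kappa_t\le1<2\ell\eta/\sigma_J$. Using (10), $\eta\ge2^{-\ell}$ and $\sigma_j^{-2}\le\ell^6L^2d_j$, we get
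$$\mathbb E\bar\kappa_t^2\le O\Big(\frac{\ell\eta}{\sigma_j}\Big)\,\mathbb E\kappa(\zeta_t)+16^{-\ell}=O\Big(\frac{\ell^2\eta^2}{\sigma_j\Delta}\Big)=O\big(\ell^82^{-B}\varepsilon^2d_j\big).$$

The signs of $\zeta_t$ and $\zeta_t-z_t$ can differ only if $|\zeta_t|\le|z_t|$. Hence
$$|\tilde r_t-r_t^\circ|\le\kappa(\zeta_t)+L\eta\,\mathbf 1\{|\zeta_t|\le|z_t|\}.$$
Take conditional expectations, square, and use (11). Since $r_t^\circ$ is determined by the conditioning,
$$\mathbb E(\bar r_t-r_t^\circ)^2\le2\,\mathbb E\bar\kappa_t^2+2(L\eta)^2\Pr[|\zeta_t|\le|z_t|]=O\big(\ell^82^{-B}\varepsilon^2d_j\big).\tag{12}$$

**Step 4: The alarm is unlikely.** The quantity $\mathbb E\log\Lambda_{t_j}^j$ is the Kullback–Leibler divergence between the stopped and reference laws of $(w_{\le j},H_{t_j})$. By the chain rule, it equals
$$\sum_{t\le t_j}\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(p_t+\bar r_t)\,\big\|\,\mathrm{Ber}(p_t+r_t^\circ)\big).$$
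The divergence at step $t$ vanishes if $p_t\notin[1/4,3/4]$. Otherwise it is $O((\bar r_t-r_t^\circ)^2)$, because $p_t+r^\circ_t$ is bounded away from $0$ and $1$. Since $t_j\le\ell n$, (8) and (12) give
$$\mathbb E\log\Lambda_{t_j}^j=O(d_j/\ell^3).$$

A positive likelihood ratio $\Lambda$ satisfies $\mathbb E[1/\Lambda]=1$, so $\mathbb E|\log\Lambda|\le\mathbb E\log\Lambda+2$. If level $j$ crosses its threshold by time $t_j$, it stays there. By Markov's inequality and $d_j\ge\ell^4$, this has probability $O(1/\ell^3)$. A union bound over $j$ shows that the alarm sounds with probability $O(1/\ell^2)$.

Finally, the output $f$ is a function of $H_{Kn}$, and $j_K<J$. Apply (9) at level $j_K$ and time $Kn$, and then Lemma B.1(a):
$$\mathbb E\operatorname{hit}(f,w)\le\frac{30\eta}{\sigma_{j_K+1}}\le\frac{30\eta}{\sigma_J}\le\frac{30}\ell.$$
By the coupling, the same expectation in the real process is at most $30/\ell+O(1/\ell^2)$. ∎
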